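# Minimax Rates and a Consistency Threshold for Partially Linear Functional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partially linear functional additive model when the number $s$ of principal component scores grows with the sample size $n$. Wong, Li and Zhu (2019) estimated the additive function at the rate $n^{-2/5}s^{6/5}$, for $s$ in a range below $n^{1/4}$. Under their conditions on the functional predictor, and with a fourth moment for the errors, we show that the minimax rate is
$$n^{-2/5}s^{3/10}+s\{\log(es)/n\}^{1/2}.$$
This holds for $s$ up to a small multiple of $n^{1/2}(\log n)^{-3/2}$, where the rate is $1/\log n$. Beyond a larger multiple of the same quantity, no estimator of the additive function is uniformly consistent. The rate is attained by the COSSO estimator applied to a median of subsample principal component scores. We also determine the minimax rate when only a mean squared error bound on the estimated scores is available.

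**Key Words:** Additive model; COSSO; Functional data; Measurement error; Minimax rate; Principal component analysis.

**Short title:** Minimax Rates for Functional Additive Models.

## 1 Introduction

Regression on curves often begins by reducing each curve to its principal component scores. In the functional additive model of Müller and Yao (2008), each score acts on the response through its own smooth function. Zhu et al. (2014) selected among these functions with the component selection and smoothing operator (COSSO) of Lin and Zhang (2006). Wong, Li and Zhu (2019), henceforth WLZ, introduced the partially linear functional additive model (PLFAM). It includes scalar covariates, uses multivariate functional principal component analysis (mFPCA), and lets the number $s$ of scores diverge.

The main theorem of WLZ assumes that the $k$th score is estimated with mean squared error $O(k^{2\beta}/n)$. It gives the COSSO estimator the rate
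$$n^{-2/5}s^{6/5}+n^{-1/2}s^{\beta+1/2}.\tag{1}$$
For eigenvalues of order $k^{-\alpha}$ and scores with four moments, they deduce the rate $n^{-2/5}s^{6/5}$ when $s=O(n^{1/(2+2\alpha)})$.

We know of no sharper bound for a growing number of estimated scores. Han et al. (2018) and Jeon and Van Bever (2022) keep the number of scores fixed. Jiao and McKeague (2026) allow infinitely many scores, but in a known basis. Much more is known when the covariates are observed exactly (Yuan and Zhou, 2016; Tan and Zhang, 2019). In particular, the results of Suzuki (2018) on multiple kernel learning give the term $n^{-2/5}s^{3/10}$ and its optimality, under an incoherence condition on the components. Principal component scores are uncorrelated but may be strongly dependent, so such a condition need not hold here.

We determine the optimal rate for the loss used by WLZ, and go beyond their theorem in three respects. First, for their estimator and under their hypothesis on the scores, we replace $s^{6/5}$ in (1) by $s^{3/10}$, and prove that neither term can then be improved. Second, we show that access to the curves permits a faster rate. A robust version of mFPCA reduces the second term from $s^{3/2}n^{-1/2}$ to $s\{\log(es)/n\}^{1/2}$, and this is optimal, including the logarithm. Third, we locate the largest $s$ for which consistent estimation is possible, up to a constant factor.

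Section 2 sets out the model and Section 3 defines the estimator. The results are stated in Section 4 and discussed in Section 5. All proofs are in the supplementary material that follows the references.

## 2 Model and Assumptions

### 2.1 Multivariate functional principal component analysis

The functional predictor $X$ takes values in $\mathbb X$, a direct sum of finitely many $L^2$ spaces. It has mean $\mu$, and its covariance operator $\mathcal C$ has eigenvalues $\lambda_1>\lambda_2>\dots>0$ and orthonormal eigenfunctions $\psi_k$. The standardized and transformed scores are
$$\eta_k=\lambda_k^{-1/2}\langle X-\mu,\psi_k\rangle,\qquad \zeta_k=\Phi(\eta_k),$$
where $\Phi$ is the standard normal distribution function.

### 2.2 Partially linear functional additive model

We observe independent copies $(y_i,z_i,x_i)$, $i=1,\dots,n$, of $(Y,Z,X)$, where $Z\in\mathbb R^p$ and $p$ is fixed. As in the theory of WLZ, the curves are fully observed and the sampling weights are equal. With $u_i=(1,z_i^\intercal)^\intercal$, the model is
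$$y_i=m_0(u_i,\zeta_i)+\varepsilon_i,\qquad m_0(u,\zeta)=u^\intercal\theta_0+\sum_{k=1}^s f_{0k}(\zeta_k).\tag{2}$$
The errors have mean zero and are independent of the predictors. Throughout, $1\le s\le n$ and $\ell=\log(es)$.

Let $\bar{\mathbb F}$ be the space of second order Sobolev functions on $[0,1]$ with integral zero, normed by $\|g\|^2=(\int g')^2+\int(g'')^2$. Its elements satisfy
$$\sup|g|\le\sup|g'|\le\sqrt2\,\|g\|.\tag{3}$$
Let $\mathbb M$ consist of the functions $m=u^\intercal\theta+\sum_{k\le s}f_k(\zeta_k)$ with $f_k\in\bar{\mathbb F}$, and put $J(m)=\sum_k\|f_k\|$. We assume that $m_0\in\mathbb M$ and $J(m_0)\le R$ for a fixed $R>0$.

For vectors in $\mathbb R^n$, write $(a,b)_n=n^{-1}\sum_ia_ib_i$ and $\|a\|_n^2=(a,a)_n$. A function in $\mathbb M$ is identified with its values at the points $(u_i,\zeta_i)$, so that $\|\widehat m-m_0\|_n$ is the loss of WLZ. Its population version is $\|\widehat m-m_0\|_2$, where $\|m\|_2^2=\mathbb E\,m^2(u,\zeta)$.

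An eigenfunction is determined only up to sign, and changing the sign replaces $\zeta_k$ by $1-\zeta_k$. This reflection is an isometry of $\bar{\mathbb F}$. All estimation errors, in upper and lower bounds alike, are measured for the most favorable choice of signs.

## 3 Estimation and Computation

### 3.1 Estimation in mFPCA

Form $K=\lceil\ell\rceil$ disjoint subsamples of size $n_1=\lfloor n/K\rfloor$. For each $k\le s$, proceed as follows.

1. Compute the $k$th eigenfunction $\widehat\psi_k$ of the sample covariance operator of each subsample.
2. For each of these, standardize the full vector $(\langle x_i,\widehat\psi_k\rangle)_{i\le n}$ to empirical mean zero and variance one, mapping a constant vector to zero. This gives $K$ candidates.
3. Using the distance $\min(\|a-b\|_n,\|a+b\|_n)$, find for each candidate the smallest closed ball around it that contains more than $K/2$ candidates. Let $\widehat\eta_k$ be a candidate with the smallest radius.

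We call $\widehat\zeta_{ik}=\Phi(\widehat\eta_{ik})$ the *median scores*. Step 3 is the selection rule of Hsu and Sabato (2016), which goes back to Nemirovsky and Yudin. Minsker (2015) used a related median for robust principal component analysis.

### 3.2 Estimation of PLFAM with COSSO penalty

Given any estimated scores, let $\widehat m$ minimize
$$\frac1n\sum_{i=1}^n\{y_i-m(u_i,\widehat\zeta_i)\}^2+\tau_n^2J(m)\tag{4}$$
over $\mathbb M$. This is the convex criterion of WLZ. We always assume that the predictors and the estimated scores are jointly independent of the errors.

## 4 Theoretical Results

### 4.1 Basic results for mFPCA

We use the conditions of WLZ on the functional predictor. The second is written in a form equivalent to theirs up to the value of the constant.

**Assumption 1** *For some $\alpha>1$ and all $k$, $C_\lambda^{-1}k^{-\alpha}\le\lambda_k\le C_\lambda k^{-\alpha}$ and $\lambda_k-\lambda_{k+1}\ge C_\lambda^{-1}k^{-1-\alpha}$.*

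**Assumption 2** *$\mathbb E\eta_k^4\le C_\xi$ for all $k$.*

The accuracy of the scores enters our bounds through
$$d_n=\max_{k\le s}\|\widehat\zeta_k-\zeta_k\|_n .$$

**Proposition 1 (Median scores)** *Under Assumptions 1 and 2, there is a constant $c_0>0$, depending only on $\alpha$, $C_\lambda$ and $C_\xi$, such that the median scores satisfy $d_n=O_p\{s(\ell/n)^{1/2}\}$ whenever $s^2\ell^3\le c_0n$.*

The proof uses relative perturbation arguments of the kind developed by Wahl (2019) and Jirak and Wahl (2023).

### 4.2 Asymptotic theory for PLFAM

The next condition is needed only for the population norm.

**Assumption 3** *$Z\in[0,1]^p$, and the smallest eigenvalue of $\mathbb E(uu^\intercal)$ is at least a fixed positive constant.*

**Theorem 1** *Suppose that $\mathbb E|\varepsilon|^r\le C_\varepsilon$ for some $r\ge2$, and put*
$$\rho_n=\begin{cases}n^{-2/5}s^{3/10}+n^{-1/2}s^{r/(2r-4)},&r>2,\\ n^{-2/5}s^{2/5},&r=2.\end{cases}$$

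*(a) If $d_n=O_p(\delta_n)$ and $\tau_n^{-1}=O_p\{(\rho_n+\delta_n)^{-1}\}$, then $\|\widehat m-m_0\|_n=O_p(\tau_n)$ and $J(\widehat m)=O_p(1)$. If also Assumption 3 holds and $\rho_n=O(1)$, then $\|\widehat m-m_0\|_2=O_p(\tau_n)$.*

*(b) If $J(m_0)=0$ and $\tau_n(n/s)^{1/4}\to\infty$, then $\mathbb P\{J(\widehat m)=0\}\to1$ and $\|\widehat m-m_0\|_n=O_p(n^{-1/2})$.*

**Remarks:**

1. The hypothesis of WLZ is that, for some $\beta>0$,
$$\mathbb E(\widehat\zeta_{ik}-\zeta_{ik})^2\le C_\zeta n^{-1}k^{2\beta},\qquad i\le n,\ k\le s.\tag{5}$$
Summing over $k$ gives $d_n=O_p(n^{-1/2}s^{\beta+1/2})$. If the errors have $r=2+1/\beta$ moments, Theorem 1 therefore replaces (1) by
$$r_{n,\beta}=n^{-2/5}s^{3/10}+n^{-1/2}s^{\beta+1/2}.$$

2. With only a finite error variance, $s^{6/5}$ in (1) is still replaced by $s^{2/5}$. Neither statement restricts the dependence among the scores.

### 4.3 Minimax rates

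We call $a_n$ a *lower rate* for a class of distributions if there is a $c>0$ with the following property. For every $M<\infty$, all large $n$, and every estimator $\widetilde m$ with values in $\mathbb M$,
$$\sup\mathbb P\{\|\widetilde m-m_0\|_2\ge ca_n\}\ge\tfrac1{50},\qquad
\sup\mathbb P\{\|\widetilde m-m_0\|_n\ge ca_n\ \text{ or }\ J(\widetilde m)>M\}\ge\tfrac1{50},$$
where the suprema are over the class. The first inequality covers all estimators of the additive function. The second says that the two conclusions of WLZ's theorem, a rate in the empirical norm and $J(\widetilde m)=O_p(1)$, cannot hold uniformly with a rate $o(a_n)$.

Let $\mathcal P_s$ be the class of distributions satisfying (2), $J(m_0)\le R$, Assumptions 1–3 and $\mathbb E\varepsilon^4\le C_\varepsilon$. All constants are fixed, and Assumption 3 is taken to be satisfiable. For the lower bounds, $C_\xi\ge32$ and $C_\lambda$ is sufficiently large in terms of $\alpha$. Our main result is the following.

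**Theorem 2** *Let $r_n=n^{-2/5}s^{3/10}+s\{\log(es)/n\}^{1/2}$.*

*(a) If $s^2\log^3(es)\le c_0n$, then the estimator (4) with median scores and $\tau_n\asymp r_n$ satisfies, uniformly over $\mathcal P_s$,*
$$\|\widehat m-m_0\|_n+\|\widehat m-m_0\|_2=O_p(r_n),\qquad J(\widehat m)=O_p(1).$$

*(b) The sequence $\min(r_n,1)$ is a lower rate for $\mathcal P_s$.*

*(c) If $s^2\log^3(es)\ge100n$, then the constant sequence $1$ is a lower rate for $\mathcal P_s$.*

**Remarks:**

1. The first term of $r_n$ is the rate for known scores. Estimating the scores thus costs nothing in rate until $s\asymp n^{1/7}(\log n)^{-5/7}$, and determines the rate afterwards.

2. For $\alpha=2$, the largest order allowed by WLZ is $s\asymp n^{1/6}$. There their bound is $n^{-1/5}$, Theorem 1 with $\beta=1$ gives $n^{-1/4}$ for their estimator, and the minimax rate is $n^{-1/3}(\log n)^{1/2}$.

3. Part (c) does not follow from (b). At $s\asymp n^{1/2}(\log n)^{-3/2}$ we have $r_n\asymp1/\log n$. Multiplying $s$ by a constant thus raises the minimax error from order $1/\log n$ to order one.

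4. The second term of $r_n$ and part (c) hold even if only one component is nonzero and its shape is known. The proof uses many groups of scores that carry the same information. In most groups, a rare event rotates the population eigenfunctions. If that event is absent from the sample, such a group looks exactly like the correct one.

The use of an unobserved rare event comes from lower bounds for mean estimation (Devroye et al., 2016). Jirak and Wahl (2023) used a factor construction to show the limits of perturbation expansions for sample eigenvectors. Here these ideas are combined with an identity that exploits the additivity of the estimator.

The last result shows that Theorem 1 is the best possible consequence of (5).

**Theorem 3** *Suppose that only $(y_i,z_i,\widehat\zeta_i)_{i\le n}$ is observed. Consider all distributions in $\mathcal P_s$ with Gaussian errors, together with all estimated scores satisfying (5). Then $\min(r_{n,\beta},1)$ is a lower rate for this class.*

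## 5 Concluding Remarks

### 5.1 Our contributions

The convergence theorem of WLZ has two optimal forms. If the estimated scores are known only to satisfy (5), the COSSO estimator is minimax, with rate $r_{n,\beta}$. If the curves are available, the optimal rate is $r_n$, and it is attained by changing only the mFPCA step. The admissible order of $s$ increases from $n^{1/(2+2\alpha)}$ to $n^{1/2}(\log n)^{-3/2}$, and cannot increase further.

### 5.2 Scope of the results

Parts (a) and (c) of Theorem 2 leave a constant-factor window in $s$. The least favorable distributions for the second term have dependent scores, so we do not claim that $r_n$ is optimal for Gaussian predictors. The lower bounds concern estimation of the additive function, and do not apply to arbitrary predictors computed from a new curve. We have not determined whether ordinary mFPCA scores can attain $r_n$ under Assumptions 1 and 2.

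---

# Supplementary Material

Section A proves Proposition 1, and Section B proves Theorems 1–3. The letters $c$ and $C$ denote positive constants that depend only on the fixed constants in the assumptions. All stochastic bounds are therefore uniform over the classes considered.

## A Theory for mFPCA

**Proof of Proposition 1.** We take $c_0\le1/4$. Since $n_1\ge n/(4\ell)$, we then have $s^2\ell^2\le n_1$.

*Step 1: eigenvalue gaps.* Fix $k\le s$. Let $g_j=|\lambda_j-\lambda_k|$ for $j\ne k$, let $g_k=\min_{j\ne k}g_j$, and put $w_j=\lambda_j/g_j$. Summing the gaps in Assumption 1 gives, for $j<j'$,
$$\lambda_j-\lambda_{j'}\ge c\{j^{-\alpha}-(j')^{-\alpha}\}\ge c\lambda_j(1-j/j').$$
Hence $w_j\le Ck/(1+|j-k|)$ for $j\le2k$, and $w_j\le C(k/j)^\alpha$ for $j>2k$. It follows that
$$\sum_jw_j\le Cs\ell,\qquad \sum_jw_j^2\le Cs^2.\tag{S.1}$$

*Step 2: one subsample.* Let $\widehat{\mathcal C}$ be the sample covariance operator of one subsample, with $k$th eigenpair $(\widehat\lambda_k,\widehat\psi_k)$. Define
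$$e_{jl}=\frac{\langle(\widehat{\mathcal C}-\mathcal C)\psi_j,\psi_l\rangle}{(\lambda_j\lambda_l)^{1/2}},\qquad G_j^2=\sum_lw_le_{jl}^2,\qquad\gamma^2=\sum_jw_jG_j^2 .$$
Since $e_{jl}$ is the error of the sample covariance of $\eta_j$ and $\eta_l$, Assumption 2 gives $\mathbb Ee_{jl}^2\le C/n_1$. By (S.1), the event $\mathcal E=\{\gamma\le1/4\}$ satisfies $\mathbb P(\mathcal E^c)\le Cs^2\ell^3/n$.

Work on $\mathcal E$. By the Cauchy–Schwarz inequality,
$$|\langle(\widehat{\mathcal C}-\mathcal C)\phi,\phi\rangle|\le\gamma\sum_jg_j\langle\phi,\psi_j\rangle^2\qquad\text{for all }\phi .$$
We have $\lambda_j-\gamma g_j\ge\lambda_k$ for $j<k$ and $\lambda_j+\gamma g_j\le\lambda_k$ for $j>k$. The Courant–Fischer formula therefore gives $|\widehat\lambda_k-\lambda_k|\le g_k/4$. In particular $\widehat\lambda_k>0$, so $\widehat\psi_k$ lies in the closed span of the $\psi_j$.

Put $b_j=\lambda_j^{1/2}\langle\widehat\psi_k,\psi_j\rangle$, and define the finite quantities
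$$H_0^2=\sum_{j\ne k}b_j^2,\qquad H_1^2=\sum_{j\ne k}b_j^2/w_j .$$
The eigenvalue equation reads $(\widehat\lambda_k-\lambda_j)b_j=\lambda_j\sum_le_{jl}b_l$. Consequently
$$|b_j|\le\tfrac43w_j\,(|e_{jk}b_k|+G_jH_1),\qquad j\ne k.\tag{S.2}$$
Divide by $w_j^{1/2}$, take the Euclidean norm over $j$, and use $\gamma\le1/4$. This yields
$$H_1\le2|b_k|\Big(\sum_jw_je_{jk}^2\Big)^{1/2}.$$
Thus $b_k\neq0$. Rescaling $\widehat\psi_k$ changes the candidate only by a sign, so we rescale it to have $b_k=1$. Then $\mathbb E(H_1^2I_{\mathcal E})\le Cs\ell/n_1$.

Taking the Euclidean norm directly in (S.2) gives
$$H_0\le\tfrac43\Big(\sum_jw_j^2e_{jk}^2\Big)^{1/2}+\tfrac43H_1\Big(\sum_jw_j^2G_j^2\Big)^{1/2}.$$
By (S.1) and the Cauchy–Schwarz inequality,
$$\mathbb E(H_0I_{\mathcal E})\le Csn_1^{-1/2}+Cs^2\ell/n_1\le Csn_1^{-1/2}.$$

Call the subsample *good for $k$* if $\mathcal E$ occurs, $H_0\le Asn_1^{-1/2}$ and $H_1^2\le As\ell/n_1$, where $A$ is a constant. By Markov's inequality, it fails to be good with probability at most
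$$\pi=C/A+Cs^2\ell^3/n .$$

*Step 3: a majority is good.* The subsamples are independent and $s\le e^K$. The probability that, for some $k\le s$, at least half of them are not good is at most
$$s\,2^K\pi^{K/2}\le(4e^2\pi)^{K/2}.$$
For small $c_0$ and large $A$ we have $4e^2\pi\le1/2$, so this is at most $\min\{2^{-K/2},(4e^2\pi)^{1/2}\}$. Given $\epsilon>0$, the first bound is below $\epsilon$ when $s$ exceeds some $s_\epsilon$. For $s\le s_\epsilon$, the second is below $\epsilon$ once $A$ and $n$ are large.

*Step 4: the full sample.* Define $\gamma_k^*$ as $\gamma$, with $e_{jl}$ replaced by $(\eta_j,\eta_l)_n-I(j=l)$. Then $\mathbb E\sum_{k\le s}(\gamma_k^*)^2\le Cs^3\ell^2/n\le Cs$, so $\max_k\gamma_k^*=O_p(s^{1/2})$.

For a good subsample, the candidate is, up to sign, the standardization of $\eta_k+\Delta$, where $\Delta=\sum_{j\ne k}b_j\eta_j$. Since $\ell\le2s^{1/2}$,
$$\|\Delta\|_n^2\le H_0^2+\gamma_k^*H_1^2=O_p(s^2/n_1),$$
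simultaneously for all $k$ and all good subsamples.

Standardizing a vector $a$ moves it by at most $2|(a,1)_n|+|\|a\|_n-1|$. The candidate is therefore within
$$4\|\Delta\|_n+2|(\eta_k,1)_n|+\big|\|\eta_k\|_n-1\big|$$
of $\eta_k$. By Assumption 2, the maximum over $k$ of the last two terms is $O_p\{(s/n)^{1/2}\}$. So all good candidates lie within a common distance $\delta=O_p(sn_1^{-1/2})$ of their targets.

When a majority is good, the selected ball has radius at most $2\delta$ and contains a good candidate. Its center is then within $3\delta$ of $\eta_k$. The proposition follows because $\Phi$ is Lipschitz. ∎

## B Theory for PLFAM

We first state four lemmas, whose proofs are given in Section B.4.

**Lemma 1** *Let the functions in $\mathbb M$ be evaluated at arbitrary fixed points $(u_i,t_i)$ with $t_i\in[0,1]^s$. Let $\varepsilon_i$ and $\rho_n$ be as in Theorem 1. For each $A\ge1$ there are nonnegative random variables $\Lambda_1,\Lambda_2$ such that*
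$$|(\varepsilon,m)_n|\le\Lambda_1\|m\|_n+\Lambda_2J(m)\qquad\text{for all }m\in\mathbb M,$$
*with $\mathbb E\Lambda_1\le CA^{1/2}\rho_n$ and $\mathbb E\Lambda_2\le CA^{-3/2}\rho_n^2$.*

**Lemma 2** *Under Assumption 3, uniformly over $m\in\mathbb M$ with linear coefficient $\theta$,*
$$\|m\|_2\le\sqrt2\,\|m\|_n+O_p(\rho_n)\{\|\theta\|_E+J(m)\},$$
*where $\|\cdot\|_E$ is the Euclidean norm.*

**Lemma 3** *If $s\le n^{1/2}$, then $n^{-2/5}s^{3/10}$ is a lower rate for $\mathcal P_s$, even when the errors are Gaussian and the true scores are observed.*

The last lemma concerns the following construction. Let $W\sim\mathrm{Normal}(0,V)$ in $\mathbb R^N$, where $N\ge2$ and the eigenvalues of $V$ lie in $[1,2]$. Let $v$ be a unit vector with $v_1v_2\ge t/3>0$. Put
$$f(x)=\tfrac R2\{(x-\tfrac12)^2-\tfrac1{12}\},\qquad \widetilde W=\frac{v^\intercal W}{(v^\intercal Vv)^{1/2}},\qquad Y=f\{\Phi(\widetilde W)\}+\varepsilon .$$
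Then $f\in\bar{\mathbb F}$, $\|f\|=R$ and $f(x)=f(1-x)$. The covariate $Z$ and the Gaussian error $\varepsilon$ have fixed admissible distributions and are independent of each other and of all other variables.

Fix $B$ disjoint groups of indices in $\{1,\dots,s\}$. For each $\mathcal I\subset\{1,\dots,B\}$, let $\mathbb P_{\mathcal I}$ be a distribution of the experiment under which the $(W_i,\zeta_i)$ are i.i.d. and the following hold.

- **(D1)** If $\mathcal I\ne\emptyset$, then $f\{\Phi(\widetilde W)\}=f(\zeta_k)$ for some $k\le s$. We take this function as $m_0$.
- **(D2)** For each $k\le s$, the pairs $(W,\zeta_k)$ and $(W,1-\zeta_k)$ have the same law. If $k$ is in group $b$, this law is the same for all $\mathcal I$ containing $b$. If $k$ is in no group of $\mathcal I$, then $\zeta_k$ is a function of one coordinate of $W$ and of variables independent of $W$.
- **(D3)** Under $\mathbb P_\emptyset$ there is a random set $\mathcal S$ containing each group independently with probability $q$, where $Bq\ge32$. The law of the observed data under $\mathbb P_{\mathcal I}$ equals their conditional law under $\mathbb P_\emptyset$ given $\mathcal I\subset\mathcal S$.

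**Lemma 4** *If (D1)–(D3) hold and $t\,n^{1/2}s^{-1/4}\to\infty$, then $t$ is a lower rate for $\{\mathbb P_{\mathcal I}:1\le|\mathcal I|\le2\}$.*

### B.1 Proof of Theorem 1

The criterion (4) is equivariant under reflections of the scores. We may therefore assume that each $\widehat\zeta_k$ has the orientation closer to $\zeta_k$.

(a) Write $h=\widehat m-m_0$, and let $\|\cdot\|_{n,*}$ be the empirical norm at the points $(u_i,\widehat\zeta_i)$. By (3), replacing the true scores by the estimated ones changes the vector of values of any $m\in\mathbb M$ by at most $\sqrt2J(m)d_n$ in empirical norm.

Apply Lemma 1 conditionally, at the estimated scores. Comparing (4) at $\widehat m$ and at $m_0$ gives
$$\|h\|_{n,*}^2+\tau_n^2J(\widehat m)\le2(\Lambda_1+\sqrt2Rd_n)\|h\|_{n,*}+2\Lambda_2\{J(\widehat m)+R\}+\tau_n^2R .$$
Since $\rho_n/\tau_n=O_p(1)$, a sufficiently large fixed $A$ makes the probability of $\{\Lambda_2\le\tau_n^2/4\}$ as close to one as desired. On this event,
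$$\|h\|_{n,*}^2+\tau_n^2J(\widehat m)\le4(\Lambda_1+\sqrt2Rd_n)^2+3\tau_n^2R=O_p(\tau_n^2).$$
Thus $J(\widehat m)=O_p(1)$, and $\|h\|_n\le\|h\|_{n,*}+\sqrt2J(h)d_n=O_p(\tau_n)$.

By (3), $\|u^\intercal(\widehat\theta-\theta_0)\|_n\le\|h\|_n+\sqrt2J(h)$. Under Assumption 3 this implies $\|\widehat\theta-\theta_0\|_E=O_p(1+\tau_n)$. When $\rho_n=O(1)$, Lemma 2 now gives
$$\|h\|_2=O_p\{\tau_n+\rho_n(1+\tau_n)\}=O_p(\tau_n).$$

(b) Let $\Pi_0$ be the projection onto the columns of the matrix with rows $u_i^\intercal$. Let $T_k$ be the evaluation operators in the proof of Lemma 1, taken at the estimated scores. Their Hilbert–Schmidt norms are bounded, so
$$\Lambda_0=n^{-1/2}\max_k\|T_k^*(I-\Pi_0)\varepsilon\|=O_p\{(s/n)^{1/2}\}.$$
After minimizing over $\theta$, the value of (4) at an additive part $g$ exceeds its value at zero by at least $(\tau_n^2-2\Lambda_0)J(g)$. With probability tending to one, the minimizer therefore has no additive part. Its error is then $\|\Pi_0\varepsilon\|_n=O_p(n^{-1/2})$. ∎

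### B.2 Proof of Theorem 2

Part (a) follows from Proposition 1 and Theorem 1 with $r=4$, for which $\rho_n\le r_n$.

For (b), it suffices to treat the larger of the two terms of $r_n$. When the first is larger, $s\le n^{1/2}$ and Lemma 3 applies. When the second is larger, and also in case (c), we have $s\ge n^{1/8}$ for large $n$. We assume this from now on and construct distributions satisfying (D1)–(D3).

*Step 1: parameters.* Put
$$N=\lfloor s^{1/2}\rfloor,\qquad B=\lfloor s/(2N)\rfloor,\qquad\varrho=\frac{\log s}{8n}.$$
Take $t=\min(1/2,s\varrho^{1/2})$ for part (b), and $t=1/2$ for part (c). Define
$$F(z)=\sum_{j=1}^N\frac1{j-z},\qquad\vartheta=\frac1{F(1-t)}\le\min\Big(t,\frac1{\log N}\Big).$$
In both cases, for large $n$,
$$\vartheta\le s\varrho^{1/2}.\tag{S.3}$$
For (b), this follows from $\vartheta\le t$. For (c), it follows from $\log N\ge(\log s)/3$, which gives $s^2\varrho\log^2N\ge s^2\log^3s/(72n)\ge1$.

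*Step 2: a rank one perturbation.* Consider the matrix
$$Q=\operatorname{diag}(1,\dots,N)-\vartheta\mathbf 1\mathbf 1^\intercal .$$
Every root $z$ of $F(z)=1/\vartheta$ is an eigenvalue of $Q$, with eigenvector $\{(j-z)^{-1}\}_{j\le N}$. One root is $z_1=1-t$.

For $2\le j\le N$, discarding the negative terms shows that $F(j-t)<F(1-t)$. Also $F(z)\to\infty$ as $z\uparrow j$. Hence there is a root $z_j\in(j-t,j)$, and these $N$ roots are all the eigenvalues.

Set $V=I+Q/s$. Its eigenvalues lie in $[1+1/(2s),\,1+N/s]$ and are at least $1/(2s)$ apart. Let $v$ be the unit eigenvector corresponding to $z_1$. It is proportional to $\{t/(j-1+t)\}_{j\le N}$, a vector with squared norm at most $1+t^2\pi^2/6\le2$. Therefore $v_1v_2\ge t/3$.

*Step 3: the functional predictor.* Let $W\sim\mathrm{Normal}(0,V)$. Take random signs $\sigma_b$ and Bernoulli$(\varrho)$ variables $\chi_b$, $b\le B$, all mutually independent and independent of $W$. Under $\mathbb P_{\mathcal I}$, set $\chi_b=0$ for $b\in\mathcal I$.

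Define $L>0$ by $\varrho L^2=\vartheta/s$. In a fixed orthonormal system of $\mathbb X$, let $X$ have $B$ blocks of $N$ coordinates,
$$X^{(b)}=\kappa_b^{1/2}\sigma_b(W+\chi_bL\mathbf 1),\qquad\kappa_b=s^{-\alpha}(1+N/s)^{b-1}.$$
The remaining coordinates are independent centered Gaussian variables, independent of the blocks. Their variances are $2k^{-\alpha}$ for $k\le s-BN$ and $k^{-\alpha}$ for $k>s$.

The random signs make the blocks centered and uncorrelated. The covariance of block $b$ is $\kappa_bV$ if $b\in\mathcal I$. Otherwise it is
$$\kappa_b(V+\varrho L^2\mathbf 1\mathbf 1^\intercal)=\kappa_b\operatorname{diag}(1+1/s,\dots,1+N/s).$$
In either case, the eigenvalues of block $b$ lie in $[\kappa_b\{1+1/(2s)\},\kappa_{b+1}]$. All $BN\le s/2$ block eigenvalues thus lie in $(s^{-\alpha},e^{1/2}s^{-\alpha}]$ and are at least $s^{-1-\alpha}/2$ apart.

They occupy the ranks $s-BN+1,\dots,s$, and the ranks of each block do not depend on $\mathcal I$. These sets of ranks are our groups. Assumption 1 holds with a constant depending only on $\alpha$.

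The standardized scores of a block $b\notin\mathcal I$ are
$$\sigma_b(W_j+\chi_bL)/(1+j/s)^{1/2},\qquad j\le N.\tag{S.4}$$
By (S.3), $\varrho L^4=\vartheta^2/(s^2\varrho)\le1$. Their fourth moments are therefore at most $8(3+\varrho L^4)\le32$. Every other score is standard normal, so Assumption 2 holds.

*Step 4: conditions (D1)–(D3).* If $b\in\mathcal I$, one score of block $b$ is $\sigma_b\widetilde W$, and the symmetry of $f$ gives (D1). Thus $\mathbb P_{\mathcal I}$ belongs to the model $\mathcal P_s$ whenever $\mathcal I\ne\emptyset$. Condition (D2) follows from the random signs and (S.4).

For (D3), let $\mathcal S=\{b:\chi_{ib}=0\text{ for all }i\le n\}$. Conditioning on $\mathcal I\subset\mathcal S$ sets the corresponding $\chi_{ib}$ to zero and leaves the law of all other variables unchanged. Moreover,
$$q=(1-\varrho)^n\ge e^{-2n\varrho}=s^{-1/4},$$
so $Bq\ge s^{1/4}/4\ge32$ for large $n$.

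Finally, $n^{1/8}\le s\le n$ implies $t\,n^{1/2}s^{-1/4}\to\infty$. By Lemma 4, $t$ is a lower rate, which proves (b) and (c). ∎

### B.3 Proof of Theorem 3

When the first term of $r_{n,\beta}$ is the larger, $s\le n^{1/2}$ and Lemma 3 applies with $\widehat\zeta=\zeta$. Otherwise $s\ge n^{1/(10\beta+2)}$, and we use Lemma 4 with
$$N=2,\qquad V=I,\qquad v=(\cos t,\sin t)^\intercal,\qquad t=\min(1/2,\,c_1n^{-1/2}s^{\beta+1/2}).$$
The groups are the single indices in $(s/2,s]$, so that $B\ge s/2$.

With independent random signs $\sigma_k$, put $\eta_k=\sigma_k\widetilde W$ for $k\in\mathcal I$ and $\eta_k=\sigma_kW_1$ for the other groups. All remaining scores are independent standard normal variables. The scores are uncorrelated, and $X=\sum_kk^{-\alpha/2}\eta_k\psi_k$ satisfies Assumptions 1 and 2.

Independently of the sample, draw a set $\mathcal S$ containing each group independently with probability $q=32/B$. Report $\widehat\zeta_{ik}=\Phi(\sigma_{ik}\widetilde W_i)$ for $k\in\mathcal I\cup\mathcal S$, and $\widehat\zeta_{ik}=\zeta_{ik}$ otherwise. Errors occur only for $k>s/2$, where
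$$\mathbb E(\widehat\zeta_{ik}-\zeta_{ik})^2\le qt^2\le64c_1^2s^{2\beta}/n .$$
So (5) holds for small $c_1$.

Conditions (D1) and (D2) hold by construction. Condition (D3) holds because $\mathcal I\cup\mathcal S$ has the conditional law of $\mathcal S$ given $\mathcal I\subset\mathcal S$. Since $v_1v_2\ge t/3$ and $t\,n^{1/2}s^{-1/4}\to\infty$, Lemma 4 completes the proof. ∎

### B.4 Proofs of Lemmas

**Proof of Lemma 1.** Define $T_k:\bar{\mathbb F}\to(\mathbb R^n,\|\cdot\|_E)$ by $T_kg=n^{-1/2}\{g(t_{ik})\}_{i\le n}$. For an integer $j\ge1$, take as knots the points $0,1/j,\dots,1$ and the empirical quantiles of $(t_{ik})_{i\le n}$ of orders $1/j,\dots,1$. Each open interval $I$ between consecutive knots has length at most $1/j$ and contains at most $n/j$ design points.

Linear interpolation of $g$ is exact at the knots and has squared error at most $j^{-3}\int_I(g'')^2$ on $I$. Hence $T_k$ is within $j^{-2}$, in operator norm, of an operator of rank at most $2j+1$. Together with (3), this shows that the $j$th singular value of $T_k$ is at most $Cj^{-2}$.

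Let $D=\lceil An\rho_n^2/s\rceil$, noting that $n\rho_n^2/s\ge1$. Let $\Pi$ project onto the span of the $p+1$ covariate columns and the leading $D$ left singular vectors of every $T_k$. The operators $Q_k=(I-\Pi)T_k$ satisfy
$$\|Q_k\|_{\rm op}\le CD^{-2},\qquad\|Q_k\|_{\rm HS}^2\le CD^{-3}.$$
Splitting $\varepsilon$ into $\Pi\varepsilon$ and $(I-\Pi)\varepsilon$ gives the stated inequality with
$$\Lambda_1=\|\Pi\varepsilon\|_n,\qquad\Lambda_2=n^{-1/2}\max_k\|Q_k^*\varepsilon\| .$$
Since $\Pi$ has rank at most $p+1+sD$, we have $\mathbb E\Lambda_1\le CA^{1/2}\rho_n$.

If $r=2$, then $D\ge A(n/s)^{1/5}$. Bounding the maximum by the root of the sum of squares gives
$$\mathbb E\Lambda_2\le C(s/n)^{1/2}D^{-3/2}\le CA^{-3/2}\rho_n^2 .$$

For $r>2$ we use the Fuk–Nagaev inequality of Einmahl and Li (2008, Theorem 3.1). For independent centered random elements $\xi_i$ of a separable Hilbert space, and $y>0$, it gives
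$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge2\,\mathbb E\Big\|\sum_i\xi_i\Big\|+y\Big)\le e^{-y^2/(3\varsigma^2)}+C_ry^{-r}\sum_i\mathbb E\|\xi_i\|^r,$$
where $\varsigma^2=\sup_{\|g\|\le1}\sum_i\mathbb E\langle g,\xi_i\rangle^2$.

Take $\xi_i=\varepsilon_iQ_k^*\mathbf e_i$, with $\mathbf e_i$ the $i$th coordinate vector. Then
$$\mathbb E\Big\|\sum_i\xi_i\Big\|\le CD^{-3/2},\qquad \varsigma^2\le CD^{-4},\qquad\sum_i\mathbb E\|\xi_i\|^r\le C\|Q_k\|_{\rm op}^{r-2}\|Q_k\|_{\rm HS}^2\le CD^{1-2r}.$$
Because $D\ge s^{2/(r-2)}$, for $x\ge1$ we obtain
$$\mathbb P\{\|Q_k^*\varepsilon\|\ge(C+x)D^{-3/2}\}\le e^{-cx^2D}+Cx^{-r}D^{1-r/2}\le Cx^{-r}/s .$$
A union bound and integration in $x$ give $\mathbb E\Lambda_2\le Cn^{-1/2}D^{-3/2}$. Since $D\ge An^{1/5}s^{-2/5}$, this is at most $CA^{-3/2}\rho_n^2$. ∎

**Proof of Lemma 2.** We use a localization argument as in Bartlett et al. (2005). The class $\mathcal H=\{m:\|\theta\|_E+J(m)\le1\}$ is uniformly bounded, convex and contains zero. For $y>0$, let
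$$S_y=\sup\big\{\big|\|m\|_n^2-\|m\|_2^2\big|:m\in\mathcal H,\ \|m\|_2\le y\big\}.$$
Apply symmetrization and contraction, followed by Lemma 1 with Rademacher errors at the true scores. This gives
$$\mathbb ES_y\le C\rho_n(y^2+\mathbb ES_y)^{1/2}+C\rho_n^2,$$
and hence $\mathbb ES_y\le C(\rho_ny+\rho_n^2)$.

For $y=A\rho_n$ with $A\ge1$, we thus have $S_y\le y^2/2$ with probability at least $1-C/A$. On this event, any $m\in\mathcal H$ with $\|m\|_2>y$ satisfies $\|m\|_n^2\ge\|m\|_2^2/2$, as is seen by rescaling it to norm $y$. Therefore $\|m\|_2\le\sqrt2\|m\|_n+A\rho_n$ throughout $\mathcal H$. Homogeneity gives the lemma. ∎

**Proof of Lemma 3.** This is the usual testing argument (Tsybakov, 2009, Chapter 2), adapted to a random norm and to unknown signs. Take a fixed Gaussian $X$ with $\lambda_k=k^{-\alpha}$, so that the $\zeta_k$ are independent and uniform. Let $Z$ be independent of $X$, and let the errors be Gaussian with a fixed positive variance.

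Fix a smooth nonzero $\phi$, supported in $(0,1)$, with integral zero. Put $D=\lceil64(n^{1/2}/s)^{2/5}\rceil$ and $a=c_1(D/n)^{1/2}$, and define
$$m_\omega=a\sum_{k=1}^s\sum_{j=1}^D\omega_{kj}\,\phi(D\zeta_k-j+1),\qquad\omega\in\{0,1\}^{sD}.$$
Then $J(m_\omega)\le CsaD^2\le R$ for small $c_1$. By the Varshamov–Gilbert bound, there are at least $2^{sD/8}$ vectors $\omega$ with pairwise Hamming distances at least $sD/8$.

The difference $h$ of two corresponding functions is a sum of $s$ independent centered terms bounded by $Ca$. It satisfies $\mathbb Eh^2\asymp sa^2$ and $\mathbb Eh^4\le Cs^2a^4$. The Paley–Zygmund inequality gives $\mathbb P(h^2\ge csa^2)\ge c$. By Hoeffding's inequality, $\|h\|_n^2\ge csa^2$ except with probability $e^{-cn}$.

There are at most $4^{sD}$ pairs, and $sD\le65n^{1/2}$. With probability tending to one, all pairs are therefore separated by $cs^{1/2}a$ in both norms.

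The Kullback–Leibler divergence between two of the sample distributions is at most $Cc_1^2sD$. Revealing the most favorable signs for $\widetilde m$ adds at most $s\log2$ to the mutual information. By Fano's inequality, any rule that uses the data and these signs misidentifies a uniformly chosen $\omega$ with probability at least
$$1-\frac{Cc_1^2sD+(s+1)\log2}{(sD/8)\log2}\ge\frac12$$
for small $c_1$. Apply this to the rule that selects the $m_\omega$ nearest to $\widetilde m$, in either norm. Since $s^{1/2}a\asymp n^{-2/5}s^{3/10}$, the lemma follows. ∎

**Proof of Lemma 4.**

*Step 1: a test function.* Let $\varphi$ be the density of $W$, and define
$$\Gamma=\frac{\partial_1\partial_2\varphi(W)}{\varphi(W)}=(V^{-1}W)_1(V^{-1}W)_2-(V^{-1})_{12}.$$
Then $\mathbb E\Gamma^2\le2$ and $\mathbb E\Gamma^4\le C$. For every $j$ and every bounded $g$, we have $\mathbb E\{\Gamma g(W_j)\}=0$. To see this, integrate first over one of the first two coordinates that differs from the $j$th.

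Let $G=f\circ\Phi$. Integration by parts gives
$$\kappa:=\mathbb E\{\Gamma G(\widetilde W)\}=\frac{v_1v_2}{v^\intercal Vv}\,\mathbb EG''(\widetilde W)\ge ct .$$
Here $\mathbb EG''(\widetilde W)=\mathbb E\{\widetilde WG'(\widetilde W)\}$ is a positive constant, because $G'(x)$ has the sign of $x$.

*Step 2: an identity for additive estimators.* Hold $\widetilde m$ fixed. For $\mathcal I\neq\emptyset$, let
$$\Psi_{\mathcal I}=\mathbb E_{\mathcal I}\{\Gamma\,(\widetilde m-m_0)(u,\zeta)\},$$
where the expectation is over a new observation. By (D2), reflecting components of $\widetilde m$ does not change $\Psi_{\mathcal I}$.

The linear part of $\widetilde m$ contributes zero to $\Psi_{\mathcal I}$, and so does each component outside the groups in $\mathcal I$. Therefore
$$\Psi_{\mathcal I}=\sum_{b\in\mathcal I}\Delta_b-\kappa,$$
where $\Delta_b$ depends on $\widetilde m$ but not on $\mathcal I$. For $b\ne b'$, it follows that
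$$\Psi_{\{b,b'\}}-\Psi_{\{b\}}-\Psi_{\{b'\}}=\kappa .$$
Let $E_{\mathcal I}$ be the indicator of $\{|\Psi_{\mathcal I}|\ge\kappa/3\}$, which is a function of the observed data. The identity implies
$$E_{\{b\}}+E_{\{b'\}}+E_{\{b,b'\}}\ge1.\tag{S.5}$$

*Step 3: averaging over the groups.* Put $\nu=Bq$. By Chebyshev's inequality, $\big||\mathcal S|-\nu\big|<\nu/4$ with $\mathbb P_\emptyset$-probability at least $1/2$. On this event, summing (S.5) over ordered pairs in $\mathcal S$ gives
$$4\nu\sum_{b\in\mathcal S}E_{\{b\}}+\sum_{b,b'\in\mathcal S,\ b\ne b'}E_{\{b,b'\}}\ge\nu^2/4 .$$
Let $\pi^*=\max_{1\le|\mathcal I|\le2}\mathbb P_{\mathcal I}(E_{\mathcal I}=1)$. By (D3),
$$\mathbb E_\emptyset\{E_{\mathcal I}\,I(\mathcal I\subset\mathcal S)\}\le q^{|\mathcal I|}\pi^* .$$
Taking expectations yields $5\nu^2\pi^*\ge\nu^2/8$.

Thus, for some $\mathcal I$, we have $|\Psi_{\mathcal I}|\ge\kappa/3$ with $\mathbb P_{\mathcal I}$-probability at least $1/40$. Since $|\Psi_{\mathcal I}|\le\sqrt2\|\widetilde m-m_0\|_2$ for every choice of signs, the bound in the population norm follows.

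*Step 4: the empirical norm.* Work under this $\mathbb P_{\mathcal I}$. The quantity
$$\sup_{\|g\|\le1}\big|(\Gamma,g(\zeta_k))_n-\mathbb E\{\Gamma g(\zeta_k)\}\big|$$
is the norm of an average of i.i.d. centered elements of $\bar{\mathbb F}$. By (3) these elements have bounded fourth moments, so the fourth moment of the average is at most $Cn^{-2}$. The maximum over $k\le s$ is therefore $O_p(s^{1/4}n^{-1/2})$.

As $\Gamma$ is centered and independent of $Z$, its empirical projection onto the covariate columns has norm $O_p(n^{-1/2})$. The linear part of any $h\in\mathbb M$ has empirical norm at most $\|h\|_n+\sqrt2J(h)$. Also $\|\Gamma\|_n\le\sqrt2+o_p(1)$. Combining these facts, uniformly over $h\in\mathbb M$,
$$|\mathbb E(\Gamma h)|\le\{\sqrt2+o_p(1)\}\|h\|_n+J(h)\,O_p(s^{1/4}n^{-1/2}).$$

Take $h=\widetilde m-m_0$, with any choice of signs. If $J(\widetilde m)\le M$, the last term is $o_p(t)$. Outside an event of vanishing probability, $|\Psi_{\mathcal I}|\ge\kappa/3$ therefore forces either $J(\widetilde m)>M$ or $\|\widetilde m-m_0\|_n\ge\kappa/12$. For large $n$ this has probability at least $1/50$. ∎
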